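# MCMC Dynamics as Wasserstein Flows by One Change of Variables

Claude

*Autonomous unpublished manuscript*

## Abstract

Liu, Zhuo and Zhu (2019) showed that regular MCMC dynamics are exactly the fiber-gradient Hamiltonian flows of the KL divergence on the Wasserstein space. Existing arguments compute the gradient and the Hamiltonian vector field of the KL divergence, and then rearrange the Fokker–Planck equation to match them. In this work we prove the full theorem without any of these three computations. We move a distribution along the vector fields of a *test function* and differentiate its KL divergence by a change of variables. One use of the product rule then gives the generator of the dynamics. The density is never differentiated, except in one final line that recovers the coordinate formula of the flow.

## 1. Introduction

Many Markov chain Monte Carlo methods (MCMCs) simulate a diffusion built from a target density $p$, a diffusion matrix $D$ and a curl matrix $Q$ (Ma et al., 2015). For the Langevin dynamics, the law of the diffusion descends the KL divergence to $p$ in the Wasserstein geometry (Jordan et al., 1998). Liu et al. (2019, Thm. 5) extended this picture to all regular dynamics. There $D$ gives a metric on the fibers of a bundle, $Q$ gives a Poisson structure, and the law follows a *fiber-gradient Hamiltonian (fGH) flow*. Their theorem underlies deterministic particle simulations of these dynamics.

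In this work we give a simpler proof. To identify a flow of distributions, it is enough to know how fast it changes the mean of each test function $f$. We find this rate in two steps.

**(a)** A metric is symmetric and a Poisson bracket is skew-symmetric, so $f$ and the KL divergence can exchange roles. The rate is minus the derivative of the KL divergence along the field $Y=(D-Q)\nabla f$, which does not depend on the current distribution.

**(b)** By a change of variables, the rate is therefore the mean of $p^{-1}\nabla\cdot(pY)$. This function is the generator of the diffusion applied to $f$.

The gradient part and the Hamiltonian part are thus handled by the same elementary lemma.

**Related work.** The original proof expands two evolution equations term by term to obtain a deterministic dynamics. It quotes the Wasserstein gradient of the KL divergence from Villani (2009), derives the Hamiltonian vector field from it, and checks that a remainder is divergence-free.

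The shortest alternative we know is that of Shen et al. (2021, Sec. 3.1). In three lines they bring the Fokker–Planck equation to the form $\partial_tq=\nabla\cdot\big(q(D+Q)\nabla\log(q/p)\big)$, which already appears in Ma et al. (2015, Eq. 5) and in work cited there. They rely on Liu et al. to identify this equation with the geometrically defined flow. Related decompositions are given by Duong and Ottobre (2021), Barp et al. (2021), and Da Costa and Pavliotis (2022, Prop. 3.13).

Our ingredients are known, and we reprove them. Varying a distribution along the gradient of a test function is the device of Jordan et al. (1998) for $D=I$, $Q=0$. Lemma 1 is their first-variation formula, and also Theorem 3.1 of Liu and Wang (2016). The divergence form of the generator is in Gorham et al. (2019, Thm. 2). Shen et al. (2021) differentiate the KL divergence along $(D+Q)^\top v$, with $v$ in a kernel space, to interpret their particle algorithm. Our contribution is to combine these ingredients with the exchange in (a), which proves the theorem directly from the definition of the flow.

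## 2. Preliminaries

As in Liu et al. (2019), the manifold $\mathcal M$ is identified with its global coordinate space $\mathbb R^M$, and repeated indices are summed. A distribution and its Lebesgue density share a symbol. The target $p$ is positive, and $p$ and all matrix fields are $C^1$. A *test function* is any $f\in C_c^\infty$, and a *test field* is a compactly supported $C^1$ vector field. We write

$$\mathrm{KL}_p(q)=\mathbb E_q[\log(q/p)],\qquad \operatorname{div}_pY=\frac1p\,\partial_j(pY^j).$$

### 2.1. MCMC Dynamics

Let $D$ be symmetric positive semi-definite and $Q$ skew-symmetric. The dynamics of Ma et al. (2015) is

$$\mathrm dx=V\,\mathrm dt+\sqrt{2D}\,\mathrm dB_t,\qquad V^i=\frac1p\,\partial_j\big(p(D^{ij}+Q^{ij})\big).\tag{1}$$

For a test function $f$, the stochastic integral in Itô's formula has a bounded integrand and hence mean zero. So the laws $q_t$ of a solution obey

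$$\frac{\mathrm d}{\mathrm dt}\mathbb E_{q_t}[f]=\mathbb E_{q_t}[Lf],\qquad Lf=V^i\partial_if+D^{ij}\partial_i\partial_jf.\tag{2}$$

### 2.2. Flows on the Wasserstein Space

We need only the definitions of the structures on the Wasserstein space $\mathcal P(\mathcal M)$ of distributions with finite second moment. Fix a Riemannian metric on $\mathcal M$, Euclidean unless another is specified. The tangent space $T_q\mathcal P$ is the closure in $L^2_q$ of the gradients of test functions, and $\pi_q$ is the orthogonal projection onto it.

A vector field $v$ *acts* at $q$ on test functions by

$$v[f]:=\mathbb E_q[v^i\partial_if]=\langle v,\operatorname{grad}f\rangle_{L^2_q}.$$

By the definition of $T_q\mathcal P$, a tangent vector is determined by its action, and $\pi_q$ preserves actions. A curve $(q_t)$ follows a vector field $\mathcal W$ on $\mathcal P(\mathcal M)$ if

$$\frac{\mathrm d}{\mathrm dt}\mathbb E_{q_t}[f]=\mathcal W(q_t)[f]\quad\text{for all test functions }f.\tag{3}$$

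As in the original proof, the flow of $\mathcal W$ and the dynamics (1) are *equivalent* if (2) and (3) are the same equation on the domain of $\mathcal W$, so that they have the same distribution curves as solutions.

A test field $Y$ with flow $\varphi_s$ moves $q$ along the curve of push-forwards $(\varphi_s)_\#q$. The derivative of a function $H$ on $\mathcal P(\mathcal M)$ in this direction is

$$\mathrm dH_q(Y):=\frac{\mathrm d}{\mathrm ds}H\big((\varphi_s)_\#q\big)\Big|_{s=0}.$$

#### 2.2.1. Gradient Flows

The gradient of $H$ is the tangent vector satisfying $\langle\operatorname{grad}H(q),Y\rangle_{L^2_q}=\mathrm dH_q(Y)$ for all test fields $Y$. Taking $Y=\operatorname{grad}f$ gives

$$\operatorname{grad}H(q)[f]=\mathrm dH_q(\operatorname{grad}f).\tag{4}$$

#### 2.2.2. Hamiltonian Flows

A Poisson structure is a skew-symmetric matrix field $\beta$ whose bracket $\{f,h\}=\beta^{ij}\partial_if\,\partial_jh$ satisfies the Jacobi identity. The Hamiltonian vector field of $f$ is $X_f=\{\cdot,f\}=\beta^{ij}\partial_jf\,\partial_i$.

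The bracket is lifted to $\mathcal P(\mathcal M)$ by linearization (Lott, 2008; Gangbo et al., 2011). Write $F_f(q)=\mathbb E_q[f]$. A function $h$ *linearizes* $H$ at $q$ if $H$ and $F_h$ have the same derivative there, that is, if $\mathrm dH_q(Y)=\mathbb E_q[Yh]$ for all test fields. The Hamiltonian vector field of $H$ is then defined by $\mathcal X_H(q)[f]=\{F_f,H\}(q):=\mathbb E_q[\{f,h\}]$. Since $\{f,h\}=-X_fh$,

$$\mathcal X_H(q)[f]=-\mathrm dH_q(X_f).\tag{5}$$

In particular, there is no need to find $h$.

The right sides of (4) and (5) determine the two tangent vectors whenever these exist. They may also make sense at a rough $q$ with no $L^2_q$ gradient or no linearization. At such a $q$ we take them as the definitions of the two actions, which is all that (3) requires.

## 3. MCMC Dynamics as Flows on the Wasserstein Space

We state the one lemma we need, recall the fiber structure, and then turn to the theorem and its instances.

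### 3.1. Technical Development

**Lemma 1 (KL divergence under transport).** *If $\mathrm{KL}_p(q)<\infty$ and $Y$ is a test field, then*

$$\mathrm d(\mathrm{KL}_p)_q(Y)=-\mathbb E_q[\operatorname{div}_pY].$$

Appendix A.1 proves this by a change of variables. The following notions are due to Liu et al. (2019).

**Definition 2 (fRP manifold).** A *fiber-Riemannian Poisson manifold* $(\mathcal M,\tilde g,\beta)$ is a fiber bundle with a Poisson structure $\beta$ and a Riemannian metric $g_y$ on each fiber $\mathcal M_y$. Its coordinates are $x=(y,z)\in\mathbb R^m\times\mathbb R^n$, where $y$ labels the fiber and either dimension may be zero. We set

$$(\tilde g^{ij})=\begin{pmatrix}0&0\\0&g_y(z)^{-1}\end{pmatrix},\qquad \operatorname{grad}_{\rm fib}f=\tilde g^{ij}\partial_jf\,\partial_i.\tag{6}$$

Let $q_y$ and $p_y$ be the conditional distributions on $\mathcal M_y$. The *fiber-gradient* $\operatorname{grad}_{\rm fib}\mathrm{KL}_p(q)$ is the field that equals the Wasserstein gradient $\operatorname{grad}\mathrm{KL}_{p_y}(q_y)$ on each $(\mathcal M_y,g_y)$. Applying (4) on each fiber gives its action:

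$$\operatorname{grad}_{\rm fib}\mathrm{KL}_p(q)[f]=\mathbb E_{y\sim q}\Big[\mathrm d(\mathrm{KL}_{p_y})_{q_y}\big(\operatorname{grad}_{\rm fib}f|_{\mathcal M_y}\big)\Big].\tag{7}$$

### 3.2. The Equivalence Theorem

**Assumption 3 (Regular MCMC dynamics).** **(a)** $D$ is $C$, $0$ or $\begin{pmatrix}0&0\\0&C\end{pmatrix}$, with $C(x)$ symmetric positive definite for all $x$. **(b)** The bracket defined by $Q$ satisfies the Jacobi identity.

**Theorem 4 (Liu et al., 2019, Thm. 5).** *Let the fGH flow of an fRP manifold be the flow of*

$$\mathcal W_{\mathrm{KL}_p}:=-\pi(\operatorname{grad}_{\rm fib}\mathrm{KL}_p)-\mathcal X_{\mathrm{KL}_p}$$

*on the distributions with finite KL divergence. Then:*

**(a)** *Every regular MCMC dynamics with target $p$ is equivalent to the fGH flow of some fRP manifold.*

**(b)** *The fGH flow of every fRP manifold is equivalent to a regular MCMC dynamics with target $p$ on its coordinate space.*

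**(c)** *In both directions the correspondence is $\tilde g=D$, $\beta=Q$.*

*At a positive $C^1$ density $q$, the flow has the coordinate formula*

$$\mathcal W_{\mathrm{KL}_p}(q)=\pi_q(w_q),\qquad w_q=(\tilde g^{ij}+\beta^{ij})\,\partial_j\log(p/q)\,\partial_i.\tag{8}$$

*If $w_q\notin L^2_q$, then (8) means that $\mathcal W_{\mathrm{KL}_p}(q)$ and $w_q$ have the same action.*

The idea is to insert Lemma 1 into (5) and (7), which yields

$$\mathcal W_{\mathrm{KL}_p}(q)[f]=\mathbb E_q\big[\operatorname{div}_p(\operatorname{grad}_{\rm fib}f-X_f)\big]=\mathbb E_q[Lf].\tag{9}$$

Appendix A.2 gives the complete proof.

### 3.3. Existing MCMCs under the Identity

We read (9) for the three types of dynamics distinguished by Liu et al. (2019).

**Type 1: $D$ is non-singular.** There is a single fiber. For $D=I$ and $Q=0$, identity (9) is the first-variation calculation of Jordan et al. (1998).

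**Type 2: $D=0$.** Here $Vf=-\operatorname{div}_pX_f$. Up to a sign convention, $V$ is the modular vector field of Weinstein (1997), as Barp et al. (2021) observed. These dynamics do not smooth densities: Hamiltonian dynamics started uniformly on a box keeps a discontinuous density. Identity (9) applies to such a curve without change.

**Type 3: $D$ is singular and non-zero.** For stochastic gradient Hamiltonian Monte Carlo with position $\theta$, momentum $r$ and friction $C$, the field in (9) is $(\nabla_rf,\;C\nabla_rf-\nabla_\theta f)$. Its fiber-gradient part $(0,C\nabla_rf)$ moves only the momentum.

**Discussions.** The table compares this proof with the shortest earlier route we know, namely the calculation of Shen et al. (2021) completed by the geometric results of Liu et al. (2019).

| | Earlier route | This proof |
|---|---|---|
| MCMC side, after (2) | Pass to the adjoint equation, insert $\partial_i\partial_j(qQ^{ij})=0$, regroup | One product rule |
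| Fiber-gradient part | Quote the Wasserstein gradient of $\mathrm{KL}_p$ | Lemma 1 |
| Hamiltonian part | Linearize $\mathrm{KL}_p$ using that formula | Lemma 1 again |
| Derivatives of $q$ | Two | None for (a)–(c), one for (8) |

The algebra of Shen et al. is already brief. The larger saving is in the geometric half, which now uses no theorem of optimal transport.

Like the original, Theorem 4 identifies two evolution equations and does not assert existence or uniqueness of their solutions. To realize a given fGH curve by a process, one can add the superposition principle (Trevisan, 2016, Thm. 2.5). It states that a weakly continuous solution of (2) with $\int_0^T\mathbb E_{q_t}[|V|+|D|]\,\mathrm dt<\infty$ is the curve of marginals of a solution to the martingale problem for $L$. Our proof does not use it.

## 4. Conclusions

We have reproved the equivalence of regular MCMC dynamics and fGH flows by exchanging the roles of the test function and the KL divergence. After the exchange, a change of variables and the product rule suffice. The resulting identity holds at every distribution with finite KL divergence, whether or not its density is smooth or positive.

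## Appendix

### A. Proofs

#### A.1. Proof of Lemma 1

The density of $(\varphi_s)_\#q$ at $\varphi_s(x)$ is $q(x)/\det\nabla\varphi_s(x)$. Hence

$$\mathrm{KL}_p\big((\varphi_s)_\#q\big)=\mathrm{KL}_p(q)-\mathbb E_q\left[\log\frac{p(\varphi_s(x))\det\nabla\varphi_s(x)}{p(x)}\right].$$

The logarithm and its $s$-derivative are continuous in $(s,x)$ and vanish outside the compact support of $Y$, so we may differentiate under the expectation. At $s=0$ the derivative of the logarithm is $Y^j\partial_j\log p+\partial_jY^j=\operatorname{div}_pY$. ∎

#### A.2. Proof of Theorem 4

**The correspondence.** Given a regular pair $(D,Q)$, take the bundle $\mathbb R^m\times\mathbb R^n\to\mathbb R^m$, where $n$ is the size of $C$ (zero if $D=0$), with $g_y=C(y,\cdot)^{-1}$ and $\beta=Q$. This is an fRP manifold with $\tilde g=D$. Conversely, by (6), every fRP manifold gives a regular pair $(D,Q)=(\tilde g,\beta)$. So (a)–(c) follow once we prove (9), which says that (2) and (3) coincide.

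**The identity.** Let $\mathrm{KL}_p(q)<\infty$. On each fiber, $p_y$ and $q_y$ are constant multiples of $p$ and $q$. Thus $\mathrm{KL}_{p_y}(q_y)<\infty$ for $q$-almost every $y$ by Fubini's theorem, and $\operatorname{div}_{p_y}=\operatorname{div}_p$ on fields tangent to the fibers. Lemma 1 turns (7) and (5) into

$$-\operatorname{grad}_{\rm fib}\mathrm{KL}_p(q)[f]=\mathbb E_q[\operatorname{div}_p\operatorname{grad}_{\rm fib}f],\qquad-\mathcal X_{\mathrm{KL}_p}(q)[f]=-\mathbb E_q[\operatorname{div}_pX_f].$$

Adding them gives $\mathcal W_{\mathrm{KL}_p}(q)[f]=\mathbb E_q[\operatorname{div}_pY]$, where $Y=\operatorname{grad}_{\rm fib}f-X_f$ has components

$$Y^j=(D^{ji}-Q^{ji})\partial_if=(D^{ij}+Q^{ij})\partial_if.$$

By the product rule and the definition of $V$,

$$\operatorname{div}_pY=V^i\partial_if+(D^{ij}+Q^{ij})\partial_i\partial_jf=Lf,$$

since $Q$ is skew-symmetric and the Hessian is symmetric. This proves (9).

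**The coordinate formula.** For any positive $C^1$ density $q$, integration by parts gives

$$\mathbb E_q[Lf]=\int\frac qp\,\partial_j(pY^j)\,\mathrm dx=\mathbb E_q\big[Y^j\partial_j\log(p/q)\big]=w_q[f].$$

Together with (9), this is (8). The last display does not use $\mathrm{KL}_p(q)<\infty$, so the equivalence also holds at every positive $C^1$ density if (8) is taken as the definition of the flow. ∎
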